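# Any Nonincreasing Error Curve Is Approximately Possible in ℓ1 Dictionary Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— The size of a dictionary is often validated by checking that a larger one does no better. This assumes that an error curve which has flattened will stay flat. We ask which curves of optimal error against size can occur for the ℓ1-penalized objective with freely learned atoms. We prove that, once both axes are normalized, every nonincreasing curve from one to zero is approximated arbitrarily well for some finite training set and regularization parameter. In particular, there are data for which $K$ atoms remove 99% of the error, while no dictionary of $0.99K$ atoms removes more than 1%. The data are worst-case constructions of very high dimension. The regularization parameter is small relative to the signal norms, which is necessary for such a sharp drop.**

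***Index Terms*— Dictionary learning, scale selection, diminishing returns, finite geometry.**

## I. Introduction

Dictionary learning requires a choice of scale, that is, of the number of atoms. Lu, Shi and Jia [1] make this choice by charging a fixed price for each atom, in a model called Scale Adaptive Dictionary Learning (SADL). Other methods use description length [2], or add and prune atoms during training [3].

A selected scale is validated in [1] by two comparisons. A dictionary of 85% of the size should be clearly worse, and a "safe dictionary" of twice the size should be about as good. The second comparison raises a question. *Can the optimal error stay flat while the scale doubles, and then collapse? More generally, which error curves are possible?*

Familiar cases suggest diminishing returns. The curve is convex for principal component analysis. When each signal uses one atom, a random half of a dictionary keeps at least half of its benefit on average. Selection from a fixed list of atoms is approximately submodular under incoherence or sparse eigenvalue conditions [4], [5]. Under restricted isometry and regularity assumptions, undersized dictionaries already recover the sufficiently frequent atoms [6]. Without assumptions on the data, an *exact* plateau is conclusive: if one extra atom gains nothing, then no number of extra atoms does. This follows from the global optimality conditions of [7], [8]; see also [9].

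In a fixed list, atoms can be useless separately and useful together. The standard example is a pair of almost parallel atoms whose difference is the signal. A learner escapes this example by taking the difference as an atom, and Kelner *et al.* [10] develop such changes of dictionary for regression. A lower bound for learning has to defeat every such change.

We make three contributions. First, we construct data on which a dictionary works almost perfectly, while *every* slightly smaller dictionary fails almost completely. Second, we deduce that monotonicity is the only constraint on limits of normalized error curves. Third, we show that both comparisons above can succeed at the scale selected by SADL, although 2.2 times as many atoms remove nearly all of the remaining error. All statements concern global optima of the ℓ1 objective.

The form of the main theorem is modeled on a result for GMRES [11]. The construction uses the idea of Tanner codes [12]. The analysis uses box norms [13] and a rank argument in the spirit of [14].

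## II. Analysis and Formulation

Atoms have Euclidean norm at most one. For $\lambda>0$ and training data $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$, put

$$\ell(\mathbf D,\mathbf x)=\min_{\boldsymbol\alpha}\Big\{\tfrac12\|\mathbf x-\mathbf D\boldsymbol\alpha\|^2+\lambda\|\boldsymbol\alpha\|_1\Big\},\qquad E_k=\min_{\mathbf D}\frac1n\sum_{i=1}^n\ell(\mathbf D,\mathbf x_i),$$

where $\mathbf D$ has at most $k$ atoms. Thus $E_0$ is half the mean signal energy. With an unrestricted pool of atoms, the model of [1, Eq. (3)] selects a scale that minimizes $E_k+\mu k$.

Our lower bounds use weak duality. If $|\langle\mathbf u,\mathbf y\rangle|\le\lambda$ for every atom $\mathbf u$ of $\mathbf D$, then

$$\ell(\mathbf D,\mathbf x)\ge\langle\mathbf x,\mathbf y\rangle-\tfrac12\|\mathbf y\|^2=\tfrac12\|\mathbf x\|^2-\tfrac12\|\mathbf x-\mathbf y\|^2.\tag{1}$$

### A. Attainable Error Curves

**Theorem 1:** Let $f:\mathbb R\to[0,1]$ be nonincreasing, with $f(0)=1$ and $f(1)=0$, and let $0<\epsilon<1/2$. There are a finite training set, an integer $K\ge1/\epsilon$ and a number $\lambda_0>0$ such that

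$$f\Big(\frac kK+\epsilon\Big)-\epsilon\;\le\;\frac{E_k}{E_0}\;\le\;f\Big(\frac kK-\epsilon\Big)+\epsilon$$

for all $k\ge0$ and all $\lambda\in[\epsilon\lambda_0,\lambda_0]$.

The Appendix derives this by mixing the distributions of the next theorem, whose case $J=1$ is the all-or-nothing example.

**Theorem 2:** Let $0<\epsilon<1/2$ and $J\ge1$. There are nested dictionaries $\mathbf D_1\subseteq\dots\subseteq\mathbf D_J$, finitely supported distributions $P_1,\dots,P_J$, and numbers $\phi,\lambda_0>0$ with the following properties. The sizes $K_j$ of the dictionaries satisfy $|K_j/K-j/J|\le\epsilon$, where $K=K_J\ge1/\epsilon$. For each $j$, for $\mathbf x\sim P_j$ and for $\lambda\in[\epsilon\lambda_0,\lambda_0]$:

- (a) $\mathbb E\,\frac12\|\mathbf x\|^2\le(1+\epsilon)\phi$;
- (b) $\ell(\mathbf D_j,\mathbf x)\le\epsilon\phi$;
- (c) $\mathbb E\,\ell(\mathbf U,\mathbf x)\ge(1-\epsilon)\phi$ for every dictionary $\mathbf U$ with at most $(1-\epsilon)K_j$ atoms.

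Sections III and IV prove Theorem 2.

### B. Consequences for Scale Selection

No fixed enlargement factor makes a safe dictionary reliable.

**Corollary 1:** Let $c\ge2$ and $\eta>0$. There are a training set and parameters $\lambda,\mu$ such that every scale $N$ selected by SADL satisfies

$$E_{\lceil0.85N\rceil}\ge(2-\eta)E_N,\qquad E_{\lceil cN\rceil}\ge(1-\eta)E_N,\qquad E_{\lfloor(c+0.2)N\rfloor}\le\eta E_N.$$

*Proof:* Put $s_0=1/(c+0.1)$. Let $f$ equal $1$ below $s_0$, $1/2$ on $[s_0,1)$, and $0$ afterwards. Apply Theorem 1 and take $\mu=0.48E_0/(s_0K)$.

On $s\ge0$, the function $f(s)+0.48s/s_0$ has three increasing pieces. Their initial values are $1$, $0.98$ and at least $1.008$. Hence, as $\epsilon\to0$, every minimizer satisfies $N/K\to s_0$ and $E_N/E_0\to1/2$. The three claims follow from Theorem 1 at $0.85s_0$, $cs_0$ and $(c+0.2)s_0$. ∎

An elementary sampling argument shows that a long flat start followed by a drop requires a small $\lambda$.

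**Proposition 1:** If all $\|\mathbf x_i\|\le R$ and $k\le K$, then $E_0-E_k\ge\frac kK\frac{\lambda^2}{R^2}(E_0-E_K)$.

*Proof:* Take an optimal dictionary with $K$ atoms. For a signal $\mathbf x$, let $v=\max_{\mathbf u}(|\langle\mathbf u,\mathbf x\rangle|-\lambda)_+$ over its atoms. By (1) with $\mathbf y=\lambda\mathbf x/(\lambda+v)$, the dictionary gains at most $R^2v^2/(2\lambda^2)$ on $\mathbf x$. The maximizing atom alone gains $v^2/2$, and a random $k$-subset contains it with probability $k/K$. ∎

## III. Signed Line Dictionaries

Each of our signals is the small remainder of a sum of atoms that nearly cancel. The remainder is almost unpredictable from any single atom in the sum. Random signs prevent a learner from storing several atoms in one.

### A. Parameters

We first record that a smaller dictionary nearly misses many short combinations of incoherent atoms. The proof is in the Appendix.

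**Lemma 1:** For $\epsilon,\tau\in(0,1)$ there is an integer $B$ with the following property. Let $Q\ge B$ be an integer, and let $(\mathbf d_l)_{l\in\mathcal L}$ be unit vectors with $|\langle\mathbf d_l,\mathbf d_{l'}\rangle|\le1/Q$ for $l\ne l'$. Let $\mathbf U$ have at most $(1-\epsilon)|\mathcal L|$ atoms. Then there is an $\mathcal L\times\mathcal L$ matrix $\mathbf R$ such that:

- exactly $\lfloor\epsilon|\mathcal L|/4\rfloor$ rows are nonzero, and they have $R_{ll}=1$;
- each row has $\ell_1$ norm at most $B$, and each row and column has at most $B$ nonzero entries;
- the vectors $\mathbf r_l=\sum_{l'}R_{ll'}\mathbf d_{l'}$ satisfy $|\langle\mathbf u,\mathbf r_l\rangle|\le\tau$ for every atom $\mathbf u$ of $\mathbf U$.

Given $\epsilon$ and $J$, take $\tau=\epsilon^3/128$ and the corresponding $B$. Set

$$\delta=\frac{\epsilon^3}{(34B)^2},\qquad\rho=1-\delta,\qquad\kappa=\frac{4(1-\rho^2)}{\rho\epsilon}\le\frac{16\delta}{\epsilon},\qquad\lambda_0=\frac{\epsilon\delta}{2}.$$

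These choices give

$$\rho\Big(\rho+\frac{\kappa\epsilon}4\Big)=1,\qquad\kappa\tau\le\frac{\epsilon\lambda_0}4,\qquad(\delta+\kappa B)^2\le\frac{\epsilon\delta}4.\tag{2}$$

We then choose a large prime $q$, next a small number $\xi>0$, and last a large dimension $m$. Write $Q=q+1$, $t=q^2+q+1$ and $\phi=\delta t$.

The letter $C$ denotes constants that depend only on $\epsilon$ and $J$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. They may depend on all the earlier parameters, but never on the competing dictionary.

### B. The Template

Let $W$ be the eight-dimensional space of traceless $3\times3$ matrices over $\mathbb F_q$. A *flag* is a subspace spanned by a nonzero matrix $\mathbf a\mathbf b^T$ with $\mathbf b^T\mathbf a=0$.

For fixed $\mathbf a\ne0$, call $\{\mathbf a\mathbf b^T:\mathbf b\in\mathbf a^\perp\}$ a *red slot*. For fixed $\mathbf b\ne0$, call $\{\mathbf a\mathbf b^T:\mathbf a\in\mathbf b^\perp\}$ a *blue slot*. There are $t$ slots of each color, each two-dimensional and containing $Q$ flags.

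Every flag lies in exactly one slot of each color, and these two slots are called *neighbors*. The neighbor graph is the incidence graph of the projective plane. Hence two slots of one color have exactly one common neighbor.

**Lemma 2:** Let $\sigma_1,\sigma_2,\sigma_3$ be distinct slots of one color, and let $\sigma$ be the common neighbor of the first two.

- (a) The space $\sigma_1+\sigma_2$ has dimension four, and the slots it contains are exactly $\sigma_1,\sigma_2,\sigma$.
- (b) The space $\sigma_1+\sigma_2+\sigma_3$ has dimension five if $\sigma_3$ neighbors $\sigma$, and six otherwise.

*Proof:* By transposition we may take the $\sigma_i$ red, with vectors $\mathbf a_i$. Slots with independent vectors $\mathbf a_i$ form a direct sum.

The three vectors are dependent exactly when $\sigma_3$ neighbors $\sigma$. In that case, rescale them so that $\mathbf a_3=\mathbf a_1+\mathbf a_2$. A relation $\sum\mathbf a_i\mathbf b_i^T=0$ then means $\mathbf b_1=\mathbf b_2=-\mathbf b_3\in\mathbf a_1^\perp\cap\mathbf a_2^\perp$. These relations form a one-dimensional space, which proves (b).

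By (b), $\sigma_1+\sigma_2$ contains no third red slot. It contains two flags of $\sigma$, and hence $\sigma$. Any blue slot in it has $\mathbf b^\perp=\operatorname{span}(\mathbf a_1,\mathbf a_2)$, so it equals $\sigma$. ∎

### C. Atoms and Signals

Let $V$ be a large finite vector space over $\mathbb F_q$. Its subspaces of dimensions one and two are called *points* and *lines*. The $m$ points index the coordinates of $\mathbb R^m$. Each line has $Q$ points, each point lies on $\Delta=(m-1)/q$ lines, and there are $K=m\Delta/Q\asymp m^2$ lines.

Mark every line $l$ with a uniform level in $\{1,\dots,J\}$ and uniform signs $h(l,z)$ for $z\in l$, all independent. Define

$$\mathbf d_l=Q^{-1/2}\sum_{z\in l}h(l,z)\,\mathbf e_z.$$

Two lines share at most one point, so these unit vectors have coherence at most $1/Q$. The dictionary $\mathbf D_j$ consists of the atoms of level at most $j$.

Fix $j$. Put $\nu_l=J/j$ if $l$ has level at most $j$, and $\nu_l=0$ otherwise. An injective linear map $M:W\to V$ sends slots to red and blue lines, and flags to points. Its signal and weight are

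$$\mathbf x(M)=\sum_\sigma\mathbf d_{M\sigma},\qquad w(M)=\prod_\sigma\nu_{M\sigma}\prod_z\big(1-\rho\,h(l,z)h(l',z)\big).$$

The last product runs over the images $z$ of the flags, with $l,l'$ the red and blue lines through $z$. Set $w(M)=0$ for noninjective $M$.

Let $\mathbb P_0$ be the uniform law on linear maps, and let $\mathbb P$ be the law proportional to $w$. We define $P_j$ as the law of $\mathbf x(M)$ under $\mathbb P$.

For $z\in l$ and a function $F$ on lines, write

$$\operatorname{Av}_{l,z}F=\frac1\Delta\sum_{l'\ni z}\nu_{l'}\big(1-\rho\,h(l,z)h(l',z)\big)F(l').$$

For a matrix $\chi\in\{0,\pm1\}^{m\times m}$ and $i\in\{0,1\}$, write

$$T_i(l,l')=\sum_{z\in l,\;z'\in l'}\chi(z,z')\,h(l,z)^i\,h(l',z').$$

Call $(l,l')$ *admissible* if the $l\times l'$ submatrix of $\chi$ has at most one nonzero entry in each row and column. When $i=1$ we also require $l\ne l'$.

**Lemma 3:** For large $q$, the marks can be chosen so that the following hold for every $j$, with uniform error terms.

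- (a) $K_j/K=j/J+o(1)$, $\operatorname{Av}_{l,z}1=1+o(1)$, and $\operatorname{Av}_{l,z}h(\cdot,z)=-\rho\,h(l,z)+o(1)$.
- (b) All but $o(K)$ lines $l$ are *typical* in the following sense. Take any slot $\sigma$, isomorphism $M_0:\sigma\to l$, distinct neighbors $\sigma_1,\sigma_2,\sigma_3$ of $\sigma$, and functions $|F_i|\le1$. With $z_i=M_0(\sigma\cap\sigma_i)$,
$$\mathbb E_0\Big[w(M)\prod_{i=1}^3F_i(M\sigma_i)\,\Big|\,M|_\sigma=M_0\Big]=\nu_l\prod_{i=1}^3\operatorname{Av}_{l,z_i}F_i+o(1).\tag{3}$$
- (c) For $i\in\{0,1\}$ and every $\chi$ with at most $Q$ nonzero entries in each row and column, at most $K/Q$ admissible pairs have $|T_i(l,l')|>Q^{2/3}$.

The proof is in the Appendix. We fix such marks from now on.

Taking $F_i=1$ gives $\mathbb E_0w=1+o(1)$. Since $w=O(1)$, we have $\mathbb P\le O(1)\,\mathbb P_0$. We also obtain

$$\mathbb P(M\sigma=l)\le C/K\quad\text{for typical }l.\tag{4}$$

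By (3) and Lemma 3(a), the two signs at a flag have correlation $-\rho+o(1)$. There are $tQ$ flags, so

$$\mathbb E\,\tfrac12\|\mathbf x\|^2=\phi+o(1),\qquad\|\mathbf x\|^2\le4t.\tag{5}$$

Each signal is a sum of $2t$ atoms of $\mathbf D_j$, so $\ell(\mathbf D_j,\mathbf x)\le2t\lambda_0=\epsilon\phi$. This proves all of Theorem 2 except (c).

## IV. Lower Bound for Smaller Dictionaries

Fix $\mathbf U$ with at most $(1-\epsilon)K_j$ atoms. Since $\ell$ increases with $\lambda$, we may take $\lambda=\epsilon\lambda_0$. Apply Lemma 1 to $\mathbf D_j$, and extend $\mathbf R$ by zero to all lines. Put

$$\mathbf S=\rho\mathbf I+\kappa\mathbf R,\qquad\mathbf s_l=\rho\,\mathbf d_l+\kappa\,\mathbf r_l,\qquad\mathbf y=\sum_{\sigma\text{ red}}\mathbf s_{M\sigma}+\sum_{\sigma\text{ blue}}\mathbf d_{M\sigma}.$$

We show that, for most $M$, a small modification of $\mathbf y$ can be used in (1).

### A. Splitting the Certificate into Cells

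Call $l'$ a *constituent* of $l$ if $S_{ll'}\ne0$. Let $Z_l\supseteq l$ be the union of the constituents of $l$. A line has at most $B+1$ constituents and is a constituent of at most $B+1$ lines. Hence each point lies in at most $(B+1)\Delta$ of the sets $Z_l$.

For a point $z$, define

$$\Gamma(z)=\{z':\ z'\in Z_l\text{ for at least }\xi\Delta\text{ of the lines }l\ni z\}.$$

Then $z\in\Gamma(z)$. By double counting, each $\Gamma(z)$ has at most $(B+1)Q/\xi$ points, and each point lies in at most that many sets $\Gamma(z)$.

Call $l$ *regular* if the sets $\Gamma(z)$, $z\in l$, are disjoint, and no constituent of $l$ meets any set $\Gamma(z)$ twice. Only $O(m)$ pairs of points lie in a common $\Gamma(z)$ or have intersecting sets $\Gamma$. Since two points determine a line, only $O(m)$ lines are irregular.

For $z\in l$, let $\mathbf s_{l,z}$ be the restriction of $\mathbf s_l$ to $\Gamma(z)$ if $l$ is regular, and zero otherwise.

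Call $M$ *generic* if all its lines are regular and typical, and the sets $Z_l$ of its red lines are disjoint. Under $\mathbb P_0$ two red slots have independent images, and a given $Z_l$ meets only $O(m)$ others. Thus $M$ is generic with probability $1-o(1)$.

Consider a slot $\sigma$ with line $l=M\sigma$. For $z\in l$, let $l_z$ be the other line of $M$ through $z$. Define the *cell* $Z_\sigma$ and two families of vectors as follows.

| Color of $\sigma$ | $Z_\sigma$ | $\mathbf g_l$ | $\mathbf p_{l',z}$ |
|---|---|---|---|
| red | $Z_l$ | $\mathbf s_l$ | $Q^{-1/2}h(l',z)\,\mathbf e_z$ |
| blue | $\bigcup_{z\in l}\big(Z_{l_z}\cap\Gamma(z)\big)$ | $\mathbf d_l$ | $\mathbf s_{l',z}$ |

Put

$$\mathbf y_\sigma=\mathbf g_l+\sum_{z\in l}\mathbf p_{l_z,z},\qquad\bar{\mathbf y}_l=\mathbf g_l+\sum_{z\in l}\operatorname{Av}_{l,z}\mathbf p_{\cdot,z}.$$

For either color, $\mathbf p_{l',z}$ is supported in $\Gamma(z)$, and for fixed $l'$ these vectors have disjoint supports. Moreover,

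$$\|\mathbf p_{l',z}\|_1\le\frac C{\sqrt Q},\qquad\sum_{l'}\sum_{z\in l'}|\mathbf p_{l',z}(z')|\le\frac{C\Delta}{\sqrt Q}\quad\text{for every }z'.\tag{6}$$

For generic $M$, the definitions give the following facts.

- The red cells cover the support of $\mathbf y$, and $\|\mathbf y\|_\infty\le CQ^{-1/2}$.
- Each cell has at most $CQ$ points.
- Cells of neighboring slots share at most $C$ points. Any other two distinct cells are disjoint.
- The restriction of $\mathbf y$ to $Z_\sigma$ is $\mathbf y_\sigma$.

### B. Each Atom Sees One Cell

For an atom $\mathbf u$, let $H_{\mathbf u}=\{z:|\mathbf u(z)|\ge Q^{-3}\}$. This set has at most $Q^6$ points.

**Lemma 4:** With probability at least $1-C_Q\xi-o(1)$, the following holds for every atom $\mathbf u$. The set $H_{\mathbf u}\cap\bigcup_\sigma Z_\sigma$ lies in one cell or has at most $2(B+1)$ points. Here $C_Q$ depends only on $\epsilon,J,Q$.

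*Proof:* Say that $l$ is *touched* if $Z_l$ meets $H_{\mathbf u}$, and *held* if they share more than $B+1$ points. There are $O(m)$ touched lines. A held line has a constituent through two points of $H_{\mathbf u}$, so there are $O(1)$ held lines. We exclude three events.

1. Three red slots without a common neighbor are touched. By Lemma 2(b), this has probability $O(m^{-3})$.
2. One red slot is held and another is touched. By Lemma 2(a), this has probability $O(m^{-3})$.
3. Three red neighbors $\sigma_1,\sigma_2,\sigma_3$ of a slot $\sigma$ are touched, and $Z_{M\sigma_3}\cap H_{\mathbf u}\not\subseteq\Gamma(z)$, where $z=M(\sigma\cap\sigma_3)$.

For the third event, work under $\mathbb P_0$ and condition on $M$ restricted to $\sigma_1+\sigma_2$. This determines $z$. By Lemma 2(b), each line through $z$ equals $M\sigma_3$ with conditional probability at most $1/\Delta$. The stated noninclusion therefore has conditional probability at most $Q^6\xi$. So the event has probability at most $C_Q\xi m^{-2}$.

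A union bound over the $O(m^2)$ atoms gives the required probability.

Suppose that none of the events occurs. If at least three red slots are touched, they all neighbor one blue slot, and the intersection lies in its cell. If a red slot is held, it is the only one touched. Otherwise the intersection has at most $2(B+1)$ points. ∎

### C. The Mean in a Cell

For a red slot, Lemma 3(a) gives $\bar{\mathbf y}_l=\kappa\mathbf r_l+o(1)$. By (2), every atom satisfies

$$|\langle\mathbf u,\bar{\mathbf y}_l\rangle|\le\lambda/4+o(1).\tag{7}$$

For a blue slot, the mean is usually small in norm. This must hold even though $\mathbf U$, and hence $\mathbf S$, was chosen with knowledge of the signs.

**Lemma 5:** For blue slots, $K^{-1}\sum_{l\text{ regular}}\|\bar{\mathbf y}_l\|^2\le CQ^{-1/3}+o(1)$.

*Proof:* For $i\in\{0,1\}$ and $z'\in\Gamma(z)$, define

$$A_i(z,z')=\frac1\Delta\sum_{\substack{l\ni z\\l\text{ regular}}}\ \sum_{l'\ni z'}\nu_lS_{ll'}\,h(l,z)^i\,h(l',z'),$$

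omitting the terms $l'=l$ when $i=1$. Set $A_i(z,z')=0$ for $z'\notin\Gamma(z)$. By regularity, the omitted terms occur only at $z'=z$. There they sum to

$$\gamma(z)=\frac1\Delta\sum_{l\ni z,\ l\text{ regular}}\nu_lS_{ll}.$$

Consequently,

$$\sqrt Q\,\bar{\mathbf y}_l=\sum_{z\in l}\Big[A_0(z,\cdot)-\rho\,h(l,z)A_1(z,\cdot)+h(l,z)\big(1-\rho\gamma(z)\big)\mathbf e_z\Big].$$

For regular $l$, the brackets have disjoint supports. Thus

$$\frac1K\sum_{l\text{ regular}}\|\bar{\mathbf y}_l\|^2\le\frac3m\Big(\|A_0\|_F^2+\|A_1\|_F^2+\sum_z(1-\rho\gamma(z))^2\Big).\tag{8}$$

The function $l\mapsto\nu_lS_{ll}\mathbf 1[l\text{ regular}]$ is bounded by $C$. By (2), its mean is $\rho+\kappa\epsilon/4+o(1)=1/\rho+o(1)$. The point-line incidence matrix $\mathbf H$ satisfies $\mathbf H\mathbf H^T=(\Delta-1)\mathbf I+\mathbf 1\mathbf 1^T$, so its norm on mean-zero functions is at most $\sqrt\Delta$. The last sum in (8) is therefore at most $CK/\Delta+o(m)=Cm/Q+o(m)$.

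Each row of $A_i$ has $\ell_1$ norm at most $C$, because a constituent of a regular line meets $\Gamma(z)$ at most once. So does each column, because a regular line has at most one point $z$ with $z'\in\Gamma(z)$.

Let $\chi$ be the sign of $A_i$ where $|A_i|\ge Q^{-1/3}$, and zero elsewhere. It has at most $CQ^{1/3}\le Q$ nonzero entries in each row and column. Then

$$\|A_i\|_F^2\le CmQ^{-1/3}+C\langle\chi,A_i\rangle,\qquad\langle\chi,A_i\rangle=\frac1\Delta\sum_{l,l'}\nu_lS_{ll'}T_i(l,l').$$

The last sum runs over the pairs used in $A_i$. At most $CK$ of them have $S_{ll'}\ne0$, and regularity makes all of these admissible. Since $|T_i|\le Q$ for admissible pairs, Lemma 3(c) gives

$$\langle\chi,A_i\rangle\le\frac C\Delta\big(KQ^{2/3}+K\big)\le CmQ^{-1/3}.$$

Substitution in (8) finishes the proof. ∎

### D. Fluctuations in a Cell

**Lemma 6:** For each slot $\sigma$, with probability at least $1-CQ^{-1/4}-o(1)$, every atom satisfies $|\langle\mathbf u,\mathbf y_\sigma-\bar{\mathbf y}_{M\sigma}\rangle|\le\lambda/4$.

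*Proof:* By (6), $\|\mathbf y_\sigma-\bar{\mathbf y}_{M\sigma}\|_1\le C\sqrt Q$. Let $\tilde{\mathbf u}$ keep the entries of $\mathbf u$ of modulus at least $\theta/\sqrt Q$. For a suitable $\theta>0$ depending only on $\epsilon$ and $J$, the other entries contribute at most $\lambda/8$. Also $\|\tilde{\mathbf u}\|_1\le C\sqrt Q$.

Define

$$a(z)=\frac1\Delta\sum_{l'\ni z}|\langle\tilde{\mathbf u},\mathbf p_{l',z}\rangle|,\qquad a_l=\sum_{z\in l}a(z),\qquad\pi_l=\sum_{\substack{z,z'\in l\\z\ne z'}}a(z)a(z').$$

By (6), each inner product here has modulus at most $b=CQ^{-1/2}$, and $\sum_za(z)\le C$. Two points determine a line, so

$$\sum_l\pi_l\le C.\tag{9}$$

The function $a$ is supported on $O(1)$ points, so only $O(1)$ lines have $\pi_l>0$.

Condition on $M|_\sigma$, with typical image $l$ and $\nu_l>0$. Put $X_z=\langle\tilde{\mathbf u},\mathbf p_{l_z,z}\rangle$ and $\bar X_z=\langle\tilde{\mathbf u},\operatorname{Av}_{l,z}\mathbf p_{\cdot,z}\rangle$, so that $|\bar X_z|\le Ca(z)$. By (3), mixed moments involving at most three distinct $X_z$ factor up to $o(1)$. We claim that

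$$\mathbb P\Big(\Big|\sum_{z\in l}(X_z-\bar X_z)\Big|>\frac\lambda8\ \Big|\ M|_\sigma\Big)\le C\sqrt b\,\pi_l+o(1).\tag{10}$$

There are two cases.

- **$a_l\ge\sqrt b$.** Here $\pi_l\ge a_l^2-ba_l\ge\sqrt b\,a_l/2$. The sum in (10) has second moment at most $Cba_l+o(1)$, so Chebyshev's inequality applies.
- **$a_l<\sqrt b$.** For large $Q$, the event forces $Y=\sum_z|X_z|\ge\lambda/16$. The sum of $|X_zX_{z'}X_{z''}|$ over ordered distinct triples is then at least $Y(Y-b)(Y-2b)\ge(\lambda/32)^3$. Its expectation is at most $Ca_l\pi_l+o(1)$, so Markov's inequality applies.

If $\pi_l=0$, at most one summand in (10) is nonzero, and the event is impossible for large $Q$. Summing over the other $O(1)$ lines with (4) and (9) gives probability at most $(CQ^{-1/4}+o(1))/K$ for each atom. There are at most $K$ atoms, and $M\sigma$ is atypical with probability $o(1)$. ∎

### E. Completing the Certificate

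Call $\sigma$ *bad* if $|\langle\mathbf u,\mathbf y_\sigma\rangle|>3\lambda/4$ for some atom. By (4), (7) and Lemmas 5 and 6, each slot is bad with probability at most $CQ^{-1/4}+o(1)$. There are at most $2Q^2$ slots. Hence, outside an event of probability

$$CQ^{-1/8}+C_Q\xi+o(1),\tag{11}$$

$M$ is generic, the conclusion of Lemma 4 holds, and at most $Q^{15/8}$ slots are bad. Fix such an $M$.

Let $L=\lceil2Q^{15/16}\rceil$. Call a slot *crowded* if it has at least $L$ bad neighbors. Fewer than $L$ slots of each color are crowded. Indeed, two such slots share only one neighbor, so $L$ of them would have at least $L^2-\binom L2>Q^{15/8}$ bad neighbors in total.

Obtain $\mathbf y'$ by setting $\mathbf y$ to zero on the cells of all bad or crowded slots. Then

$$\|\mathbf y-\mathbf y'\|^2\le CQ^{-1/8}t.$$

Every remaining slot has at most $2L$ erased neighbors. The restriction to its cell therefore changes by at most $C\sqrt{L/Q}\le CQ^{-1/32}$ in norm.

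Since $\|\mathbf y'\|_1\le CQ^{5/2}$, the entries of an atom outside $H_{\mathbf u}$ contribute at most $CQ^{-1/2}$ in total absolute value to $\langle\mathbf u,\mathbf y'\rangle$. So do any $2(B+1)$ entries. By Lemma 4, for large $Q$ every atom satisfies

$$|\langle\mathbf u,\mathbf y'\rangle|\le\tfrac34\lambda+CQ^{-1/32}\le\lambda.$$

Finally, $\mathbf x-\mathbf y$ is the sum of the disjointly supported vectors $\delta\mathbf d_l-\kappa\mathbf r_l$ over the red lines. By (2),

$$\|\mathbf x-\mathbf y\|^2\le t(\delta+\kappa B)^2\le\epsilon\phi/4.$$

Applying (1) to $\mathbf y'$ gives

$$\ell(\mathbf U,\mathbf x)\ge\tfrac12\|\mathbf x\|^2-\epsilon\phi/4-CQ^{-1/8}t.$$

On the exceptional event we use $\ell\ge0$. With (5), (11) and $t=\phi/\delta$, we obtain

$$\mathbb E\,\ell(\mathbf U,\mathbf x)\ge\phi\Big(1-\frac\epsilon4-CQ^{-1/8}-CC_Q\xi-o(1)\Big).$$

Choose $q$ large, then $\xi$ small, then $m$ large. The right side is at least $(1-\epsilon)\phi$, uniformly in $\mathbf U$ and $j$. This proves Theorem 2. ∎

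## V. Conclusion

Normalized error curves of ℓ1 dictionary learning can approximate every nonincreasing shape. An exact plateau is final [7], [8], but an approximate plateau can last through any fixed enlargement and end in an almost complete drop. A guarantee for a plateau-based rule must therefore use further information, such as conditioning or the ratio of signal norm to $\lambda$.

The examples are highly overcomplete, and their dimension is far beyond practical sizes. They do not show that image data behave this way, and they do not cover the ℓ0 objective. How small the dimension can be remains open.

## Appendix

*Proof of Theorem 1:* Apply Theorem 2 with $\epsilon'=\epsilon/4$ and $J\ge1/\epsilon'$. Mix the distributions $P_j$ with weights $f((j-1)/J)-f(j/J)$. Parts (a) and (c) give $|E_0-\phi|\le\epsilon'\phi$. Put $s=k/K$.

For the upper bound, use the largest $\mathbf D_j$ with at most $k$ atoms, or the empty dictionary if there is none. Each class with $K_j>k$ has $(j-1)/J>s-\epsilon$, so these classes have total weight at most $f(s-\epsilon)$. By (a) and (b),

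$$E_k/E_0\le f(s-\epsilon)+3\epsilon'.$$

For the lower bound, each class with $j/J\ge s+\epsilon$ has $k\le(1-\epsilon')K_j$. These classes have total weight at least $f(s+\epsilon)$. By (c),

$$E_k/E_0\ge f(s+\epsilon)-2\epsilon'.$$

Finally, replace the finitely many probabilities by rational ones with sufficiently small relative error. Every $E_k$ changes by at most that relative error. Repeating signals then gives an unweighted training set. ∎

*Proof of Lemma 1:* Put $A=2/\tau$. Choose an integer $I$ and $\eta\in(0,1)$ with

$$2A^2/I+4(A+1)^2\eta<\epsilon/2.$$

Let $\theta_i=2\eta^i$, $B_0=1/\theta_I$ and $B=\lceil8B_0^2/\tau^2\rceil$. Let $k$ be the number of atoms of $\mathbf U$.

**Step 1: one row.** Take a nonempty $\mathcal L'\subseteq\mathcal L$ with $k\le(1-\epsilon/2)|\mathcal L'|$, and write $\mathbf c_{\mathbf u}=(\langle\mathbf u,\mathbf d_l\rangle)_{l\in\mathcal L'}$. We claim that some $l\in\mathcal L'$ and $\boldsymbol\beta\in\mathbb R^{\mathcal L'}$ satisfy

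$$\beta_l=1,\qquad\|\boldsymbol\beta\|_1\le B_0,\qquad|\langle\mathbf c_{\mathbf u},\boldsymbol\beta\rangle|\le\tau/2\ \text{ for all }\mathbf u.$$

Suppose not. Then the norm $\max\{\|\boldsymbol\beta\|_1/B_0,\ A\max_{\mathbf u}|\langle\mathbf c_{\mathbf u},\boldsymbol\beta\rangle|\}$ dominates every coordinate. By duality, for every $l$,

$$\mathbf e_l=\sum_{\mathbf u}\alpha_{l\mathbf u}\mathbf c_{\mathbf u}+\mathbf b_l,\qquad\sum_{\mathbf u}|\alpha_{l\mathbf u}|\le A,\qquad\|\mathbf b_l\|_\infty\le\theta_I.$$

Any set of at most $Q$ vectors $\mathbf d_l$ has a Gram matrix of norm at most two. Since $Q\theta_I^2>2$, fewer than $Q$ entries of $\mathbf c_{\mathbf u}$ have modulus at least $\theta_I$, and their squares sum to at most two.

Let $\mathbf c_{\mathbf u}^{(i)}$ keep the entries with modulus in $[\theta_{i+1},\theta_i)$. By Cauchy–Schwarz,

$$\sum_{i=0}^{I-1}\Big\|\sum_{\mathbf u}\alpha_{l\mathbf u}\mathbf c_{\mathbf u}^{(i)}\Big\|^2\le2A^2.$$

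Choose $i$ such that the vectors $\mathbf v_l'=\sum_{\mathbf u}\alpha_{l\mathbf u}\mathbf c_{\mathbf u}^{(i)}$ have mean squared norm at most $2A^2/I$.

Let $\mathbf c_{\mathbf u}^+$ keep the entries of modulus at least $\theta_i$, and put $\mathbf v_l=\mathbf e_l-\sum_{\mathbf u}\alpha_{l\mathbf u}\mathbf c_{\mathbf u}^+$. Then

$$\|\mathbf v_l\|_1\le2(A+1)/\theta_i,\qquad\|\mathbf v_l-\mathbf v_l'\|_\infty\le(A+1)\theta_{i+1}.$$

Writing $\|\mathbf v_l\|^2=\langle\mathbf v_l,\mathbf v_l'\rangle+\langle\mathbf v_l,\mathbf v_l-\mathbf v_l'\rangle$ gives

$$\|\mathbf v_l\|^2\le\|\mathbf v_l'\|^2+4(A+1)^2\eta.$$

So the mean squared distance from the $\mathbf e_l$ to $\operatorname{span}\{\mathbf c_{\mathbf u}^+\}$ is less than $\epsilon/2$. This span has dimension at most $k$, so the same mean is at least $1-k/|\mathcal L'|\ge\epsilon/2$. The contradiction proves the claim.

**Step 2: sparsity.** Delete the entries of $\boldsymbol\beta$ of modulus below $\tau^2/(8B_0)$. At most $B$ entries remain, including $\beta_l$. The deleted combination of atoms has squared norm at most $\tau^2/8+B_0^2/Q\le\tau^2/4$. The remaining combination therefore has inner product at most $\tau$ in modulus with every $\mathbf u$.

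**Step 3: many rows.** Build the rows of $\mathbf R$ one at a time. After $g$ rows, exclude their $g$ indices. Also exclude every index whose column already has $B$ nonzero entries, of which there are at most $g$. While $g<\lfloor\epsilon|\mathcal L|/4\rfloor$, the remaining set $\mathcal L'$ has at least $(1-\epsilon/2)|\mathcal L|$ elements. Hence $k\le(1-\epsilon/2)|\mathcal L'|$, and Steps 1 and 2 supply another row. ∎

*Proof of Lemma 3:* We show that each part holds with probability tending to one.

**(a)** This follows from Hoeffding's inequality and a union bound over the $m$ points.

**(b)** Fix $\sigma,\sigma_1,\sigma_2,\sigma_3$ and $M_0$. By Lemma 2, a basis of $\sigma$ extends to a basis of $W$ by one vector from each $\sigma_i$ and three further vectors. Let $v_1,v_2,v_3\in V$ and $v'\in V^3$ be their images under $M$. The line $l_i=M\sigma_i$ depends only on $v_i$. Put

$$w_0=\nu_l\prod_{i=1}^3\nu_{l_i}\big(1-\rho\,h(l,z_i)h(l_i,z_i)\big),$$

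with $w_0=0$ for noninjective $M$. Equation (3) holds with $w_0$ in place of $w$, with error $O(1/m)$.

Let $G(v_1,v_2,v_3)=\mathbb E_{v'}(w-w_0)$. Three applications of Cauchy–Schwarz give, for all $|F_i|\le1$,

$$\Big|\mathbb E\,G\prod_iF_i\Big|^8\le\Lambda:=\mathbb E\prod_{\omega\in\{0,1\}^3}G(v_1^{\omega_1},v_2^{\omega_2},v_3^{\omega_3}),$$

where the six vectors $v_i^0,v_i^1$ are independent and uniform.

Expand each factor with its own copy of $v'$. This gives eight maps $M_\omega$. With probability $1-O(1/m)$, the thirty random vectors are linearly independent modulo $l$. In that case the image of $M_{000}$ meets the image of any other $M_\omega$ inside some $M_{000}(\sigma_i+\sigma_{i'})$. By Lemma 2(a), the lines of $M_{000}$ other than $l,l_1,l_2,l_3$ occur in none of the other seven maps.

Average over the marks of these private lines. Their factors $\nu$ have mean one. Each flag factor, except those at $z_1,z_2,z_3$, contains a private sign that occurs in no other factor. So $w(M_{000})$ averages to $w_0(M_{000})$, and the whole product averages to zero.

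Thus the nonnegative quantity $\Lambda$ has mean $O(1/m)$ over the marks. Each line admits $O(1)$ choices of slots and $M_0$. By Markov's inequality, with probability tending to one, all but $o(K)$ lines have $\Lambda\le m^{-1/2}$ for all these choices.

**(c)** Fix $\chi$ and $i$. An admissible pair with $|T_i|>1$ has two nonzero entries of $\chi$ in distinct rows and columns. Two points determine a line, so each line belongs to at most $Q^4$ pairs with two such entries.

For an admissible pair, $T_i$ is a sum of at most $Q$ independent uniform signs. Hence $|T_i|>Q^{2/3}$ has probability at most $2\exp(-Q^{1/3}/2)$. For large $Q$, the expected number of such pairs is at most $K/(2Q)$.

We use McDiarmid's inequality [15]: a function of $K$ independent variables, which changes by at most $c$ when one variable changes, exceeds its mean by $s$ with probability at most $\exp(-2s^2/(Kc^2))$. Here the variables are the sign vectors of the lines, and $c=Q^4$. So the count exceeds $K/Q$ with probability at most $\exp(-K/(2Q^{10}))$.

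There are at most $(2m+1)^{Qm}$ matrices $\chi$, whereas $K\asymp m^2$. A union bound completes the proof. ∎

## References

[1] C. Lu, J. Shi, and J. Jia, "Scale adaptive dictionary learning," *IEEE Trans. Image Process.*, vol. 23, no. 2, 2014.

[2] I. Ramirez and G. Sapiro, "An MDL framework for sparse coding and dictionary learning," *IEEE Trans. Signal Process.*, vol. 60, no. 6, 2012.

[3] M. C. Pali and K. Schnass, "Dictionary learning – from local towards global and adaptive," arXiv:1804.07101.

[4] A. Krause and V. Cevher, "Submodular dictionary selection for sparse representation," in *Proc. ICML*, 2010.

[5] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[6] K. Peng, J. Kleinberg, and N. Garg, "A testable theory of atomic features," arXiv:2610.05794, 2026.

[7] F. Bach, J. Mairal, and J. Ponce, "Convex sparse matrix factorizations," arXiv:0812.1869, 2008.

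[8] B. D. Haeffele and R. Vidal, "Structured low-rank matrix factorization: Global optimality, algorithms, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, no. 6, 2020.

[9] W. Dorrell, "How optimality structures sparse dictionaries: Theory for interpreting SAE representations," arXiv:2606.02385, 2026.

[10] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," arXiv:2305.16892, 2023.

[11] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.*, vol. 17, no. 3, 1996.

[12] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inf. Theory*, vol. 27, no. 5, 1981.

[13] W. T. Gowers, "Quasirandomness, counting and regularity for 3-uniform hypergraphs," *Combin. Probab. Comput.*, vol. 15, 2006.

[14] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

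[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.
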